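\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\bn}{\mathbf n}
\newcommand{\bi}{\mathbf i}
\newcommand{\cD}{\mathcal D}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}

\title{LLM Watermarking and the Priors That Make It Unremovable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can a watermark be weakened at no cost in the quality of the text? We study this question for the watermark that adds independent Gaussian noise to the logits of a large language model (LLM), against an unbounded adversary who sees the watermarked probabilities. We find all priors, on dictionaries of at least four tokens, for which every loss of signal forces a loss of quality. They are the classical priors of language modeling: Dirichlet laws, Gaussian logits and their products on a finite dictionary, and Pitman--Yor laws with a possibly random discount on an infinite one. Under the Pitman--Yor form of Zipf's law, the watermark is detected however the tokens are chosen.
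\end{abstract}

\section{Introduction}
An LLM writes a text by repeatedly computing a probability distribution $p$ over a dictionary and drawing a token from it. A simple way to watermark the text is to add a secret Gaussian vector $G$ to the logits, which turns $p$ into a new distribution $q$. A token $x$ drawn from $q$ tends to have $G(x)>0$, and the owner of the key can test for this bias.

Abdalla and Vershynin \cite{AV} proposed a scheme of this kind, with fresh noise at each step, for the open setting. There the adversary sees all of $q$ and does not have to sample from it. The adversary may change the temperature, truncate, denoise, or apply any other rule. The watermark is called unremovable if it cannot be erased without damage to the text. In this work, we examine the exact form of that requirement:
\begin{itemize}
\item {\bf Strict Unremovability:} Every attack that lowers the expected value of the detector's statistic also lowers the expected quality of the text.
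\end{itemize}
Whether it holds depends on two things. The first is what the adversary knows about $p$ before seeing $q$, which we describe by a prior. Some uncertainty is needed, since an adversary who knows $p$ can sample from it. The second is the meaning of quality. We allow any continuous function of the probability that the original model gives to the chosen token.

For which priors, and which notions of quality, is the Gaussian watermark strictly unremovable? Both can be chosen freely, so one might expect many solutions. It turns out that there is a short list, and that it is the same at every noise level.

\subsection{Related Work}
Watermarking by biasing the logits goes back to \cite{KGW}. Christ, Gunn, Malkin and Raykova \cite{CGMR} introduced Gaussian perturbations for open models, as well as the idea of modeling the adversary's ignorance by a probability law. Their scheme uses the same noise at all steps. Their guarantee for texts assumes a Gaussian posterior, an adversary who changes only the last-layer biases, and some approximations on the output.

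The scheme of \cite{AV} adds a sparse random mean to the noise, and its unremovability result states that this mean is computationally hard to learn. The detector is analyzed there for honestly sampled text only. On the negative side, watermarks can be removed with the help of quality and perturbation oracles \cite{Sand}, or by averaging several models \cite{Wu}. Random next-token distributions were used in \cite{Lattimore,Ma} to study detection. We know of no earlier work that determines which priors make a watermark unremovable.

Our positive results use two known ideas. The first is integration by parts against a prior, which underlies the fingerprinting lemma and the score attack in differential privacy \cite{DSSUV,CWZ}. The second is the behavior of Poisson--Dirichlet laws under reweighting \cite{Ruelle,BS,TVY}. In particular, the last sentence of Theorem \ref{thm:signal} is a well-known property of Ruelle cascades, read as a statement about watermarks.

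The closest precedent for our converse is due to Ruzmaikina and Aizenman \cite{RA} and Arguin \cite{Arguin}. They showed that the laws invariant under independent reweighting are the mixtures of the one-parameter laws $\PD(\alpha,0)$. Our condition is not an invariance, and it captures the two-parameter family. Other characterizations of these priors rely on linear posterior means \cite{DY}, on the form of the prediction rule \cite{Zabell,GP}, or on deletion properties \cite{GHP}.

\subsection{Main Contributions}
Our main result is Theorem \ref{thm:main}, which classifies the priors with a strictly unremovable watermark. It assumes no smoothness or independence of the prior, and it uses a single noise level. It also determines the notion of quality. Whenever the signal depends on the attack, quality must be a combination of accuracy $p(x)$ and log-likelihood $\log p(x)$, measured against a fixed baseline.

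For the priors on the list, we compute the signal left by every attack (Theorem \ref{thm:signal}) and prove that the detector of \cite{AV} works on attacked texts (Theorem \ref{thm:text}). No hardness conjecture is needed. For a Pitman--Yor prior with discount $\alpha>0$ and strength $\theta\ge0$, and noise of variance $\e^2$, a text of $8\log(1/\delta)/(\alpha\e)^2$ tokens is detected with probability $1-\delta$, whatever its quality.

The classification also links the two settings of \cite{AV}, where unremovability is introduced as a substitute for undetectability. Corollary \ref{cor:zipf} shows that their perfect forms coincide. No attack at all can lower the signal if and only if the sorted entries of $q$ have the same law as those of $p$.

The proof of the converse has three parts. We first remove the noise, by analytic continuation in its variance. We then solve a functional equation for the quality. Finally, we identify the prior through a characterization of Pitman--Yor mixtures by their prediction rule (Lemma \ref{lem:discount}), which may be of independent interest.

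\subsection{Roadmap}
Section \ref{sec:formulation} defines attacks, signal and quality. Section \ref{sec:classical} proves unremovability for the classical priors, and Section \ref{sec:converse} proves that there are no others. Three technical lemmas are proved in the appendix.

\section{The Bayesian Formulation}
\label{sec:formulation}
The dictionary is $[d]=\{1,\ldots,d\}$, where we allow $d=\infty$. The next-token distribution $p$ is a random probability vector with positive entries, and its law is the {\em prior}. Fix $\e>0$. The key $G$ has independent $N(0,\e^2)$ entries and is independent of $p$. The adversary sees
\begin{equation}
\label{eq:q}
q(i)\coloneqq \frac{p(i)e^{G(i)}}{T},\qquad T\coloneqq\sum_j p(j)e^{G(j)}.
\end{equation}
We use the following two notions.
\begin{itemize}
\item An {\em attack} is a measurable map $A$ that sends $q$ to a probability vector $A(q)$, from which the token $x$ is drawn. Honest sampling is $A=\id$.
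\item A {\em score} is a family of continuous functions $\varphi_i:(0,1)\to\R$, $i\in[d]$, such that $\E\sum_i p(i)|\varphi_i(p(i))|<\infty$.
\end{itemize}
When $d=\infty$, we treat the tokens as anonymous, as is usual in species sampling. This means that attacks commute with permutations of the dictionary, that $\varphi_i$ does not depend on $i$, and that the prior is the law of the decreasing rearrangement of $p$. When $d<\infty$, no symmetry is assumed.

The {\em signal} and the {\em quality} of an attack are
$$
S(A)\coloneqq\E\, G(x),\qquad Q(A)\coloneqq\E\,\varphi_x(p(x)).
$$
The watermark is {\em strictly unremovable} for the score $\varphi$ if
\begin{equation}
\label{eq:strict}
Q(A)\ge Q(\id)\quad\Longrightarrow\quad S(A)\ge S(\id)
\end{equation}
for every attack for which both expectations are finite. Jensen's inequality gives $1/T\le\sum_jp(j)e^{-G(j)}$, and hence
\begin{equation}
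\label{eq:jensen}
\E[q(i)\mid p]\le e^{\e^2}p(i),\qquad \E\big[q(i)|G(i)|\,\big|\, p\big]\le C_\e\, p(i).
\end{equation}
So the expectations are finite whenever $A_i(q)\le Cq(i)$ for all $i$ and $q$.

For a text $x_1,\ldots,x_N$ and independent keys $G_1,\ldots,G_N$, the detector of \cite{AV} returns True if
\begin{equation}
\label{eq:detector}
Z\coloneqq\frac1N\sum_{j=1}^NG_j(x_j)\ge\e\sqrt{2\log(1/\delta)/N}.
\end{equation}
A text independent of the keys has $Z\sim N(0,\e^2/N)$, so it is flagged with probability at most $\delta$.

\begin{remark}[The sparse mixture]
The perturbation in \cite{AV} is $G\pm\e\mu$, where the sign and the sparse vector $\mu$ are independent of $(p,G)$. Neither enters the detector. We reveal both to the adversary, who can then recover \eqref{eq:q}. Thus our positive results for finite $d$ also hold for the mixture scheme. The converse is stated for the adversary who sees \eqref{eq:q}.
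\end{remark}

\section{Classical Priors}
\label{sec:classical}
\subsection{The priors}
We consider two families, which we call {\em classical}. To each prior we attach functions $b_i(p)$.

\medskip
\noindent{\bf Aitchison priors ($d<\infty$).} Let $\ell(i)\coloneqq\log p(i)-\frac1d\sum_j\log p(j)$ be the centered logits. Their density on the hyperplane $\mathbf 1^\perp$ is proportional to
\begin{equation}
\label{eq:aitchison}
e^{-\kappa\|\ell\|_2^2/2}\prod_{i=1}^dp(i)^{c(i)},\qquad \kappa\in\R,\ c\in\R^d.
\end{equation}
This function is integrable exactly when $\kappa>0$, or $\kappa=0$ and all $c(i)>0$. We set
$$
\theta\coloneqq\sum_ic(i),\qquad b_i(p)\coloneqq\theta p(i)+\kappa\ell(i)-c(i).
$$
The case $\kappa=0$ is the Dirichlet law, used as a language prior in \cite{MP}. The case $\theta=0$ gives isotropic Gaussian logits with mean $c/\kappa$. The products \eqref{eq:aitchison} belong to a class introduced in \cite{Aitchison}.

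\medskip
\noindent{\bf Pitman--Yor priors ($d=\infty$).} Let $0\le\alpha<1$ and $\theta>-\alpha$. The law $\PD(\alpha,\theta)$ is that of the sorted sequence $W_i\prod_{j<i}(1-W_j)$, where the $W_i\sim\mathrm{Beta}(1-\alpha,\theta+i\alpha)$ are independent. We set $\kappa\coloneqq0$, $c\coloneqq0$ and
$$
b_i(p)\coloneqq\alpha+\theta p(i).
$$
For $\alpha>0$, the $k$-th largest probability has order $k^{-1/\alpha}$. This is Zipf's law, and it is the reason these priors are used for language \cite{Teh}. We need the following fact (\cite[Proposition 34]{PY}, see also \cite[Corollary 5]{GHP}). If a token $I$ is drawn from $p$, then $p(I)\sim\mathrm{Beta}(1-\alpha,\theta+\alpha)$, and $p(I)$ is independent of the remaining entries once these are sorted and normalized.

\subsection{Signal and Quality}

\begin{theorem}[Signal of an attack]
\label{thm:signal}
For a classical prior, set $\sigma^2\coloneqq\e^2+\e^4(\kappa+\max(\theta,0)/4)$. Then every attack satisfies
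\begin{equation}
\label{eq:subgaussian}
\E\exp\Big(\lambda\big(G(x)-\e^2b_x(p)\big)\Big)\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\in\R.
\end{equation}
In particular, $S(A)=\e^2\,\E\, b_x(p)$. For the prior $\PD(\alpha,0)$, every attack has $G(x)\sim N(\alpha\e^2,\e^2)$.
\end{theorem}

Writing $\bar p=\E p$ and $\bar\ell=\E\ell$, the three basic cases read
$$
\frac{S(A)}{\e^2}=
\begin{cases}
\theta\,\E[p(x)-\bar p(x)] & \text{(Dirichlet)},\\
\kappa\,\E[\ell(x)-\bar\ell(x)] & \text{(Gaussian)},\\
\alpha+\theta\,\E\, p(x) & \text{(Pitman--Yor)}.
\end{cases}
$$
In the first two, the signal measures how much better the chosen token is than the prior predicted. In the third, there is a term that no attack can change.

\begin{proof}
Let $p^{i,s}$ be obtained from $p$ by adding $s$ to the $i$-th logit and normalizing. Let $F_i\ge0$ be measurable functions, which commute with permutations if $d=\infty$. We claim that
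\begin{equation}
\label{eq:shift}
\E\sum_iF_i(p)=\E\sum_iF_i(p^{i,s})\exp\Big(-\int_0^sb_i(p^{i,t})\,dt\Big).
\end{equation}
For an Aitchison prior, write \eqref{eq:aitchison} as $e^{-V(\ell)}$ and note that $\nabla V=(b_i)_{i\le d}$. Then \eqref{eq:shift} follows by translating $\ell$ by $s(e_i-\mathbf 1/d)$ in the $i$-th term.

For a Pitman--Yor prior, the left side equals $\E[F_I(p)/u]$, where $u=p(I)$. Condition on the remaining entries, sorted and normalized. The variable $a=\log(u/(1-u))$ has density proportional to $u^{1-\alpha}(1-u)^{\theta+\alpha}$. After division by $u$, this becomes $e^{-\alpha a}(1+e^a)^{-\theta}$, whose logarithmic derivative is $-(\alpha+\theta u)$. Passing to $p^{I,s}$ translates $a$ by $s$, so \eqref{eq:shift} follows again.

Now take $F_i(p)=\E[A_i(q)\mid p]$, so that $\sum_iF_i=1$. Shifting the $i$-th logit has the same effect on $q$ as shifting $G(i)$. Therefore
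\begin{equation}
\label{eq:CM}
F_i(p^{i,s})=\E\Big[A_i(q)\exp\Big(\frac{sG(i)}{\e^2}-\frac{s^2}{2\e^2}\Big)\,\Big|\,p\Big],
\end{equation}
and \eqref{eq:shift} becomes
\begin{equation}
\label{eq:master}
\E\exp\Big(\frac{sG(x)}{\e^2}-\frac{s^2}{2\e^2}-\int_0^sb_x(p^{x,t})\,dt\Big)=1.
\end{equation}
The derivative of $b_i(p^{i,t})$ in $t$ is at most $L\coloneqq\kappa+\max(\theta,0)/4$. So the integral in \eqref{eq:master} is at most $sb_x(p)+Ls^2/2$, for either sign of $s$. Taking $s=\lambda\e^2$ gives \eqref{eq:subgaussian}, which forces $G(x)-\e^2b_x(p)$ to have mean zero. For $\PD(\alpha,0)$ the integral equals $\alpha s$, and \eqref{eq:master} identifies the moment generating function of $G(x)$.
\end{proof}

\subsection{Completeness Under Attack}
We now pass to texts. At step $j$, the adversary sees $q_j$ and commits to a token $x_j$, using a rule that may depend on the past. The past consists of all earlier distributions, keys, tokens and coin tosses. The key $G_j$ is independent of $p_j$ and the past.

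\begin{theorem}[Completeness]
\label{thm:text}
Let $\delta\in(0,1)$. Assume that, given the past, each $p_j$ has a classical prior. Its parameters may depend on the past, and we write $b^{(j)}$ and $\sigma_j$ for the associated quantities. The following holds for every adversary.
\begin{enumerate}[(a)]
\item If all $\sigma_j\le\sigma$ for a constant $\sigma$, then with probability at least $1-\delta$,
$$
Z\ge\frac{\e^2}N\sum_{j=1}^Nb^{(j)}_{x_j}(p_j)-\sigma\sqrt{2\log(1/\delta)/N}.
$$
\item Suppose that all the priors are Pitman--Yor, with $\alpha_j+\min(\theta_j,0)\ge\beta$ for a constant $\beta>0$. If $N\ge8\log(1/\delta)/(\beta\e)^2$, then the detector \eqref{eq:detector} returns True with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply \eqref{eq:subgaussian} conditionally at each step and use Chernoff's bound. For (b), we have $b_i\ge\beta$, so \eqref{eq:master} with $s=-\beta\e^2/2$ gives
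\begin{equation}
\label{eq:lower}
\E e^{-\beta G(x)/2}\le e^{-3\beta^2\e^2/8}.
\end{equation}
Applying this conditionally at each step, we get $\PP\{Z\le\beta\e^2/2\}\le e^{-N\beta^2\e^2/8}\le\delta$. The threshold in \eqref{eq:detector} is at most $\beta\e^2/2$.
\end{proof}

\begin{remark}[Truncated dictionaries]
Part (b) has a finite version. Suppose that the model keeps the $d$ largest entries of a Pitman--Yor vector, normalizes them, and names them in random order. Call a token {\em plausible} if its probability is at least $e^{\beta\e^2/2}$ times the smallest one kept. Lowering the logit of such a token by $\beta\e^2/2$ does not change the kept set, so \eqref{eq:CM} holds for it with $s=-\beta\e^2/2$. Dropping the other terms on the right of \eqref{eq:shift}, we obtain \eqref{eq:lower} with the expectation restricted to plausible $x$. Hence, with probability at least $1-\delta$, the text is detected or contains an implausible token.
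\end{remark}

\begin{remark}[Scope]
Theorem \ref{thm:text} concerns attacks made during generation, with fresh uncertainty at each step. It does not cover repeated queries on one context or later editing of the text. We make no empirical claim that a given LLM follows a classical prior.
\end{remark}

The next result shows that a guarantee valid for texts of any quality requires a heavy tail. Write $H_m=1+\frac12+\cdots+\frac1m$ and $H_0=0$. The attack $A^{(m)}$ picks $n\in[m]$ with probability $1/(nH_m)$, draws $n$ independent tokens from $q$, and outputs one of the distinct tokens drawn, uniformly at random.

\begin{proposition}[Heavy tails are necessary]
\label{prop:attack}
Let $K_n$ be the number of distinct tokens among $n$ draws from $q$. For every prior,
$$
S(A^{(m)})=\e^2\,\frac{\E H_{K_{m+1}-1}}{H_m}.
$$
Consequently, if $\E\sum_ip(i)^\gamma<\infty$ for some $\gamma\in(0,1)$, then $\inf_AS(A)\le\gamma\e^2$.
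\end{proposition}

\begin{proof}
A sequence of $n$ draws in which token $i$ appears $n_i$ times has probability $\prod_iq(i)^{n_i}$. Its logarithmic derivative in $G(i)$ is $n_i-nq(i)$. The sum of these derivatives over the distinct tokens drawn is $n$ times the probability that the next draw is new. By Gaussian integration by parts, the signal for a given $n$ is therefore
$$
\e^2n\,\E\frac{K_{n+1}-K_n}{K_n}.
$$
The sums converge absolutely by \eqref{eq:jensen}, since token $i$ is output with probability at most $nq(i)$. The formula now follows from
\begin{equation}
\label{eq:harmonic}
\sum_{n=1}^m\frac{K_{n+1}-K_n}{K_n}=H_{K_{m+1}-1}.
\end{equation}
Next, $\E K_n\le\E\sum_i\min(1,nq(i))\le n^\gamma e^{\gamma\e^2}\E\sum_ip(i)^\gamma$, by \eqref{eq:jensen} and concavity. Thus $\E H_{K_{m+1}-1}\le\gamma\log m+O(1)$, and we let $m\to\infty$.
\end{proof}

For $\PD(\alpha,\theta)$, the moment $\E\sum_ip(i)^\gamma=\E\, p(I)^{\gamma-1}$ is finite for all $\gamma>\alpha$. So when $\theta\ge0$, the infimum of the signal over all attacks is exactly $\alpha\e^2$.

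\section{General Priors}
\label{sec:converse}
\subsection{The classification}

\begin{theorem}[Classification]
\label{thm:main}
Let $4\le d\le\infty$ and $\e>0$. The watermark is strictly unremovable for some score if and only if one of the following holds.
\begin{enumerate}[(a)]
\item $d<\infty$ and the prior is an Aitchison prior \eqref{eq:aitchison}.
\item $d=\infty$ and the prior is a mixture of the laws $\PD(\alpha,\theta)$ over $\alpha$, with $\theta$ fixed.
\end{enumerate}
Moreover, unless $d=\infty$ and $\theta=0$, the score must be
\begin{equation}
\label{eq:score}
\varphi_i(u)=\theta u+\kappa\log u-c(i),
\end{equation}
up to a positive factor and an additive constant.
\end{theorem}

We did not require scores to be nondecreasing. Doing so restricts the list to $\theta+\kappa\ge0$.

\begin{remark}[Four tokens are needed]
Let $d=3$, and let the centered logits have density $e^{-V}$ proportional to $p(1)p(2)p(3)e^{-\|p\|_2^2/2}$. A direct computation gives
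$$
\partial_iV=2p(i)+3p(i)^2-2p(i)^3+2p(1)p(2)p(3)-1.
$$
The proof of Theorem \ref{thm:signal} applies with $b=\nabla V$. So the watermark is strictly unremovable for the cubic score $2u+3u^2-2u^3$.
\end{remark}

The proof of Theorem \ref{thm:main} rests on three lemmas. For $t\ge0$, let $q_t$ be defined by \eqref{eq:q} with noise of variance $t$. For a tuple $\bi=(i_1,\ldots,i_k)$ of distinct tokens, write $p(\bi)=(p(i_1),\ldots,p(i_k))$. A {\em monomial} is a function $M(u)=u_1^{n_1}\cdots u_k^{n_k}$ with all $n_r\ge1$, and $n=\sum_rn_r$ is its degree.

\begin{lemma}[Analyticity in the variance]
\label{lem:analytic}
Fix a monomial $M$, a probability vector $p$ and a tuple $\bi$. Let $m(t)=\E M(q_t(\bi))$.
\begin{enumerate}[(a)]
\item We have $m(t)\le e^{2k^2t}\prod_rp(i_r)$, and $m$ is continuous at $0$.
\item Each $t_0>0$ is the center of a complex disc to which $m$ extends holomorphically, with $|m|\le C\prod_rp(i_r)$. The disc and $C$ depend only on $t_0$ and $M$.
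\end{enumerate}
\end{lemma}

\begin{lemma}[Existence of a potential]
\label{lem:potential}
Let $\pi$ be a nonzero positive Radon measure on a Euclidean space. Suppose that $\nabla\pi=-v\pi$ as distributions, for a continuous vector field $v$. Then $\pi$ has a density $e^{-V}$ with $V\in C^1$ and $\nabla V=v$.
\end{lemma}

For the third lemma, let $d=\infty$ and draw tokens $y_1,y_2,\ldots$ independently from $p$. Let $\Pi_n$ be the partition of $[n]$ that groups equal draws. Denote the number of its blocks by $K_n$ and their sizes, in order of appearance, by $n_r$. Let $P_r$ be the probability under $p$ of the token in block $r$.

\begin{lemma}[Absolute discounting]
\label{lem:discount}
Let $\theta,\kappa\in\R$, and assume that $\E|\log P_1|<\infty$ if $\kappa\ne0$. Suppose that for every $n$,
$$
D_n\coloneqq\E\big[n_r-(n+\theta)P_r-\kappa\log P_r\,\big|\,\Pi_n\big]
$$
is the same for all $r\le K_n$. Then $\kappa=0$ and the prior is a mixture of the laws $\PD(\alpha,\theta)$ over $\alpha$.
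\end{lemma}

For $\kappa=0$, the hypothesis says that a token seen $n_r$ times is predicted with probability $(n_r-D_n)/(n+\theta)$. The discount $D_n$ may depend on the whole partition. The three lemmas are proved in Appendices \ref{app:analytic}, \ref{app:potential} and \ref{app:discount}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For sufficiency, take the score \eqref{eq:score}. The difference $b_i(p)-\varphi_i(p(i))$ is integrable and does not depend on $i$. By Theorem \ref{thm:signal}, applied conditionally on $\alpha$ in case (b), the quantity $S(A)-\e^2Q(A)$ is the same for all attacks. This gives \eqref{eq:strict}. For necessity, assume \eqref{eq:strict} for some score.

\medskip
\noindent{\em Step 1: Signal and quality are proportional.}
Let $\mathcal V$ be the vector space of measurable maps $B$ such that $\sum_iB_i(q)=0$ and $|B_i(q)|\le Cq(i)$ for some constant $C$. If $d=\infty$, we also require $B$ to commute with permutations. By \eqref{eq:jensen}, the formulas
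$$
S(B)=\E\sum_iB_i(q)G(i),\qquad Q(B)=\E\sum_iB_i(q)\varphi_i(p(i))
$$
define linear functionals on $\mathcal V$. For small $\eta>0$, the map $\id+\eta B$ is an attack. So $Q(B)\ge0$ implies $S(B)\ge0$. Applying this to $\pm B$, we see that $S$ vanishes on the kernel of $Q$. Hence $S=\lambda\e^2Q$ for some $\lambda\ge0$. Replacing $\varphi$ by $\lambda\varphi$, we have
\begin{equation}
\label{eq:proportional}
S(B)=\e^2Q(B)\quad\text{for all }B\in\mathcal V.
\end{equation}

\medskip
\noindent{\em Step 2: Removing the noise.}
If $d<\infty$, let $k=d$ and let $\mathcal I$ consist of the single tuple $(1,\ldots,d)$. If $d=\infty$, let $k\ge2$ and let $\mathcal I$ consist of all $k$-tuples of distinct tokens. In both cases $\varphi_{i_r}=\varphi_r$ for $\bi\in\mathcal I$. On functions of $u=p(\bi)$, differentiation in the logit of token $i_r$ acts as
$$
X_r\coloneqq u_r\partial_r-u_r\sum_{l=1}^ku_l\partial_l,\qquad\text{so that}\qquad X_rM=(n_r-nu_r)M.
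$$
Fix a monomial $M$ and indices $r\ne r'$. Put $X=X_r-X_{r'}$ and $\zeta(u)=\varphi_r(u_r)-\varphi_{r'}(u_{r'})$, and define
$$
J(t)\coloneqq\E\sum_{\bi\in\mathcal I}\Big[(XM)(q_t(\bi))-\zeta(p(\bi))\,M(q_t(\bi))\Big].
$$
We claim that $J(t)=0$ for $t\ge\e^2$, because the adversary can add noise of their own. Indeed, the map $B(q)=\sum_{\bi\in\mathcal I}M(q(\bi))(e_{i_r}-e_{i_{r'}})$ satisfies $|B_i(q)|\le q(i)$. Perturb the logits of $q$ by independent Gaussian noise of variance $t-\e^2$, apply $B$, and average over this noise. By \eqref{eq:jensen}, the resulting map $B^t$ lies in $\mathcal V$. Gaussian integration by parts in $G(i_r)$ and $G(i_{r'})$ gives
$$
S(B^t)-\e^2Q(B^t)=\e^2J(t),
$$
and the claim follows from \eqref{eq:proportional}.

The function $XM$ is a linear combination of monomials. By Lemma \ref{lem:analytic} and the integrability of the score, $J$ is real analytic on $(0,\infty)$ and continuous at $0$. Therefore $J(0)=0$. In terms of the measure $\rho\coloneqq\E\sum_{\bi\in\mathcal I}\delta_{p(\bi)}$, this says that
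\begin{equation}
\label{eq:ibp}
\int\big(Xf-\zeta f\big)\,d\rho=0
\end{equation}
for every monomial $f$. The measure $u_1\cdots u_k(1+|\zeta|)\rho$ is finite, and polynomials are dense in $C^1([0,1]^k)$. So \eqref{eq:ibp} extends to $f=u_1\cdots u_k\,g$ with $g\in C^1([0,1]^k)$. In particular, it holds for all smooth $f$ with compact support in $(0,1)^k$.

\medskip
\noindent{\em Step 3: A potential.}
If $d<\infty$, use the centered logits as coordinates $a$ on the simplex, and set $\Sigma=\mathbf 1^\perp$ and $\pi=\rho$. If $d=\infty$, take $k=4$. Then $\rho$ is carried by $\{\sum_lu_l<1\}$, where we use the coordinates
$$
a_r=\log\frac{u_r}{1-\sum_lu_l},\qquad a\in\R^4.
$$
In both cases $X=\partial/\partial a_r-\partial/\partial a_{r'}$, which is tangent to the hyperplanes $\{\sum_la_l=z\}$.

For $d=\infty$, disintegrate $\rho$ along these hyperplanes. Apply \eqref{eq:ibp} to products $f(a)g(\sum_la_l)$, where $g$ is smooth and $f$ runs over a countable $C^1$-dense family of test functions. It follows that almost every conditional measure satisfies \eqref{eq:ibp} for all $r\neq r'$. Fix a nonzero such measure $\pi$, and let $\Sigma$ be its hyperplane.

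In both cases, Lemma \ref{lem:potential} shows that $\pi$ has a density $e^{-V}$ on $\Sigma$, with
\begin{equation}
\label{eq:dV}
dV=\sum_{r=1}^k\varphi_r(u_r)\,da_r.
\end{equation}

\medskip
\noindent{\em Step 4: The score.}
Set $\Lambda=\sum_r\log u_r$ and $F=\sum_r\varphi_r(u_r)$. On $\Sigma$ we have $\sum_rda_r=0$ and $d\log u_r=da_r-\sum_lu_l\,da_l$. Hence
$$
d\Lambda=-k\sum_lu_l\,da_l,\qquad da_r=d\log u_r-\frac1k\,d\Lambda.
$$
Each form $\varphi_r(u_r)\,d\log u_r$ is exact. So \eqref{eq:dV} shows that $F\,d\Lambda$ is the differential of a $C^1$ function on $\Sigma$. At a point where the $u_r$ are not all equal, we have $d\Lambda\ne0$, and we may use $\Lambda$ as one of the local coordinates. That $C^1$ function then depends only on $\Lambda$, and so does $F$.

On $\Omega=\{u\in(0,1)^3:u_1+u_2+u_3<1\}$, consider the vector field
$$
Y=u_1(u_2-u_3)\partial_1+u_2(u_3-u_1)\partial_2+u_3(u_1-u_2)\partial_3.
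$$
Its flow preserves $u_1+u_2+u_3$ and $u_1u_2u_3$, and it fixes the points with $u_1=u_2=u_3$. Every point of $\Omega$ can be completed to a point of $\Sigma$. For $d<\infty$, this holds because $d\ge4$. For $d=\infty$, it holds because $\sum_la_l=\Lambda-4\log(1-\sum_lu_l)$ takes every real value as $u_4$ varies.

If we keep the added coordinates fixed, the flow stays in $\Sigma$ and preserves $\Lambda$. Thus $\varphi_1(u_1)+\varphi_2(u_2)+\varphi_3(u_3)$ is constant along the flow. With $\psi_r(u)=u\varphi_r'(u)$ taken in the sense of distributions, we obtain
$$
(u_2-u_3)\psi_1(u_1)+(u_3-u_1)\psi_2(u_2)+(u_1-u_2)\psi_3(u_3)=0\quad\text{on }\Omega.
$$
Differentiating twice in $u_1$ gives $\psi_1''=0$ on $(0,1)$. By symmetry, $\psi_r(u)=\kappa_r+\theta_ru$ for $r=1,2,3$. Comparing coefficients, we find that neither $\kappa_r$ nor $\theta_r$ depends on $r$. The argument applies to any three indices, so there are constants $\theta$, $\kappa$ and $z_i$ such that
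\begin{equation}
\label{eq:form}
\varphi_i(u)=\theta u+\kappa\log u+z_i\quad\text{for all }i.
\end{equation}

\medskip
\noindent{\em Step 5: The prior.}
Let $d<\infty$. Adding a constant to the score does not affect \eqref{eq:proportional}, so we may assume that $c(i)\coloneqq-z_i$ has sum $\theta$. Then \eqref{eq:dV} reads $\nabla V=\theta p+\kappa\ell-c$, and the density is proportional to \eqref{eq:aitchison}.

Let $d=\infty$, so that all $z_i$ are equal. For any partition $\varpi$ of $[n]$ with block sizes $n_1,\ldots,n_k$, and the corresponding monomial $M$, we have
$$
\E\big[g(P_1,\ldots,P_k);\,\Pi_n=\varpi\big]=\int gM\,d\rho.
$$
So \eqref{eq:ibp} with $f=M$, together with \eqref{eq:form}, is the hypothesis of Lemma \ref{lem:discount}. The integrability required there follows from that of the score. The lemma gives $\kappa=0$ and case (b).

Finally, if $\lambda=0$ in Step 1, then $\theta=\kappa=0$ and $c=0$. For $d<\infty$ this is impossible, since \eqref{eq:aitchison} is integrable. So $\lambda>0$ unless $d=\infty$ and $\theta=0$, and \eqref{eq:form} gives the last assertion.
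\end{proof}

\subsection{Unremovability and Undetectability}
In \cite[Remark 2.1]{AV}, the adversary's task is also described as approximating $p$. We can now say when the adversary has nothing better to offer than $q$ itself.

\begin{corollary}
\label{cor:zipf}
Let $4\le d\le\infty$ and $\e>0$. The following are equivalent.
\begin{enumerate}[(i)]
\item No attack has $S(A)<S(\id)$.
\item No attack has $\E\,\KL(A(q)\,\|\,p)<\E\,\KL(q\,\|\,p)$.
\item The decreasing rearrangements of $q$ and $p$ have the same law.
\item $d=\infty$ and the prior is a mixture of the laws $\PD(\alpha,0)$, $0<\alpha<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Statement (i) implies \eqref{eq:strict} for the score $\varphi=0$, and the proof above then gives (iv). Conversely, under (iv) all attacks have the same signal, by Theorem \ref{thm:signal}.

Since $\log(q(i)/p(i))=G(i)-\log T$, every attack with integrable $G(x)$ satisfies
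$$
\E\,\KL(A(q)\,\|\,p)-\E\,\KL(q\,\|\,p)=\E\,\KL(A(q)\,\|\,q)+S(A)-S(\id).
$$
So (iv) implies (ii). For $A=\id+\eta B$ with $B\in\mathcal V$, the right side is $\eta S(B)+O(\eta^2)$. Thus (ii) implies \eqref{eq:proportional} with $\varphi=0$, and hence (iv).

The equivalence of (iii) and (iv) is known \cite[Section 1.1 and Theorem 2]{Arguin}. Consider i.i.d.\ positive multipliers with a density and finite moments of all real orders. A sorted random probability vector with at least two positive entries is invariant in law under reweighting, normalizing and sorting if and only if its law is a mixture of $\PD(\alpha,0)$. We apply this to the multipliers $e^{G(i)}$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:analytic}}
\label{app:analytic}
Write the noise as $\sqrt t\,\xi$ with standard Gaussian $\xi$, and let $T_t$ be the normalizing sum. We have $M(q_t(\bi))\le\prod_rq_t(i_r)$, and $T_t^{-k}\le\sum_jp(j)e^{-k\sqrt t\,\xi(j)}$ by Jensen's inequality. The variable $\sum_r\xi(i_r)-k\xi(j)$ has variance at most $4k^2$, which gives the bound in (a). Since $\sum_jp(j)e^{|\xi(j)|}<\infty$ almost surely, we have $T_t\to1$ as $t\to0$. Continuity follows by bounded convergence.

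For (b), let $f_l(v)=v^le^{-v}$. Set $l_j=n_r$ if $j=i_r$, and $l_j=0$ for all other $j$. For positive summable weights $w_j$, the Gamma integral gives
$$
\frac{\prod_rw_{i_r}^{n_r}}{(\sum_jw_j)^n}=\frac1{\Gamma(n)}\int_0^\infty\prod_jf_{l_j}(sw_j)\,\frac{ds}s.
$$
Take $w_j=p(j)e^{\sqrt t\,\xi(j)}$. By independence,
\begin{equation}
\label{eq:product}
m(t)=\frac1{\Gamma(n)}\int_0^\infty\prod_jR_{l_j}\big(t,sp(j)\big)\frac{ds}s,\qquad
R_l(t,u)\coloneqq\int_\R f_l(ue^g)\frac{e^{-g^2/2t}}{\sqrt{2\pi t}}\,dg.
\end{equation}
Each $R_l(\cdot,u)$ is holomorphic on $\{\operatorname{Re}t>0\}$. Choose a small closed disc $U$ around $t_0$ on which the Gaussian kernel has modulus at most $Ce^{-g^2/4t_0}$ and $\operatorname{Re}e^{t/2}\ge1$. Below, $t\in U$ and constants depend only on $t_0$ and $M$.

Put $L=n+1$. From $f_l(v)\le v^l$ and $f_l(v)\le Cv^{l-L}$, we get
\begin{equation}
\label{eq:Rl}
|R_l(t,u)|\le Cu^l(1+u)^{-L},\qquad 0\le l\le n.
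\end{equation}
Infinitely many factors in \eqref{eq:product} may have $l_j=0$, so for these we need a bound with no constant in front. We claim that, after shrinking $U$, there is $\eta\in(0,1)$ such that
\begin{equation}
\label{eq:R0}
|R_0(t,u)|\le(1+\eta u)^{-L}\quad\text{for all }u>0.
\end{equation}
We consider three ranges of $u$. First, $|e^{-v}-1+v|\le v^2/2$ gives
$$
|R_0(t,u)-1+ue^{t/2}|\le Cu^2.
$$
Hence $|R_0(t,u)|\le1-u/2$ for $u$ below some $u_0>0$. Second, by \eqref{eq:Rl}, there is $u_1>u_0$ such that $|R_0(t,u)|\le(2u/u_1)^{-L}\le(1+u/u_1)^{-L}$ for $u\ge u_1$. Third, $0<R_0(t_0,u)<1$ on $[u_0,u_1]$. By compactness, we can shrink $U$ so that the maximum of $|R_0|$ on $U\times[u_0,u_1]$ is less than $1$. A small enough $\eta$ now gives \eqref{eq:R0} in all three ranges.

The product in \eqref{eq:product} converges uniformly on $U$, because $|R_0(t,u)-1|\le Cu$ and $p$ is summable. We also have $\prod_j(1+\eta sp(j))\ge1+\eta s$. So by \eqref{eq:Rl} and \eqref{eq:R0}, the modulus of the product is at most
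$$
Cs^n(1+\eta s)^{-n-1}\prod_rp(i_r).
$$
This is integrable against $ds/s$, and (b) follows from Morera's theorem.

\section{Proof of Lemma \ref{lem:potential}}
\label{app:potential}
Let $\pi_\eta$ be the convolution of $\pi$ with a smooth probability density supported in the ball of radius $\eta$. The hypothesis gives
$$
|\nabla\pi_\eta(y)+v(y)\pi_\eta(y)|\le\pi_\eta(y)\sup_{|z-y|\le\eta}|v(z)-v(y)|.
$$
In particular, $|\nabla\pi_\eta|\le C\pi_\eta$ on each bounded set. Since $\pi_\eta$ is not identically zero, Gr\"onwall's inequality along segments shows that it is positive everywhere. Thus $\nabla\log\pi_\eta\to-v$ locally uniformly as $\eta\to0$. It follows that $\log\pi_\eta-\log\pi_\eta(0)$ converges locally in $C^1$ to a function with gradient $-v$. Since $\pi_\eta\to\pi$ vaguely, $\pi_\eta(0)$ converges to a positive finite limit, and the lemma follows.

\section{Proof of Lemma \ref{lem:discount}}
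\label{app:discount}
{\em The logarithmic term.}
The sequence $n_1-(n+\theta)P_1-\kappa\log P_1$ is a martingale for the filtration $\sigma(p,y_1,\ldots,y_n)$. So $D_n$ is a martingale for $\sigma(\Pi_n)$. Let
$$
h_n\coloneqq\PP\{K_{n+1}>K_n\mid\Pi_n\}=1-\E\Big[\sum_{r\le K_n}P_r\,\Big|\,\Pi_n\Big].
$$
Averaging the definition of $D_n$ over $r$, we get
\begin{equation}
\label{eq:Dn}
D_n=\frac{(n+\theta)h_n-\theta}{K_n}+\kappa\,\E\Big[\frac1{K_n}\sum_{r\le K_n}\log\frac1{P_r}\,\Big|\,\Pi_n\Big].
\end{equation}
The identity \eqref{eq:harmonic} gives $\sum_{n\le m}\E[h_n/K_n]\le H_m$, so $\liminf_n n\E[h_n/K_n]\le1$. Hence the first term of \eqref{eq:Dn} has bounded expectation along a subsequence. The average in the second term is at least $\log K_n$ by the AM--GM inequality, and $\E\log K_n\to\infty$. Since $\E D_n$ is constant, we conclude that $\kappa=0$.

\medskip
\noindent{\em Partition functions.}
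We recall some facts from \cite{Kingman,Pitman}, all stated in \cite[Sections 2 and 3]{GHP}. An exchangeable random partition of $\mathbb N$ is described by its {\em partition function} $w$. Here $w(\bn)$ is the probability that its restriction to $[n]$ is a given partition with block sizes $\bn=(n_1,\ldots,n_k)$. Partition functions are exactly the nonnegative symmetric functions with $w(1)=1$ and
\begin{equation}
\label{eq:addition}
w(\bn)=\sum_{r=1}^kw(\bn+e_r)+w(\bn,1).
\end{equation}
Call a partition function {\em regular} if the partition almost surely has infinitely many blocks and no singleton block. By Kingman's theorem, sampling from $p$ gives a bijection between priors on the infinite dictionary and regular partition functions. In particular, regular partition functions are positive everywhere. The law $\PD(\alpha,\theta)$ corresponds to
\begin{equation}
\label{eq:pitman}
W_\bn(\alpha)=\frac{\prod_{r=1}^{k-1}(\theta+r\alpha)\,\prod_{r=1}^k(1-\alpha)_{n_r-1}}{(1+\theta)_{n-1}},
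\end{equation}
where $(z)_m=z(z+1)\cdots(z+m-1)$.

\medskip
\noindent{\em The discount as an operator.}
The rest of the argument is in the spirit of the Choquet--Deny theorem: we find positive operators that preserve the cone of solutions. Define
$$
\cD_rw(\bn)\coloneqq n_rw(\bn)-(n+\theta)w(\bn+e_r).
$$
Let $\mathcal L$ be the vector space of symmetric solutions of \eqref{eq:addition} for which $\cD_rw(\bn)$ does not depend on $r\le k$. Denote the common value by $\cD w(\bn)$. Let $\mathcal C$ be the convex cone of nonnegative multiples of regular partition functions in $\mathcal L$. By hypothesis, the partition function of our prior lies in $\mathcal C$.

We first check that $\cD$ maps $\mathcal L$ to itself. The function $\cD w$ is clearly symmetric. Expanding the definition shows that $\cD_r$ and $\cD_{r'}$ commute, so
$$
\cD_r\cD w=\cD_r\cD_{r'}w=\cD_{r'}\cD_rw=\cD_{r'}\cD w.
$$
Finally, the right side of \eqref{eq:addition} for the function $\cD_1w$ equals
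$$
n_1w(\bn)+w(\bn+e_1)-(n+1+\theta)w(\bn+e_1)=\cD_1w(\bn).
$$

Next, we claim that
\begin{equation}
\label{eq:bounds}
-|\theta|\,w\le\cD w\le w\quad\text{for all }w\in\mathcal C.
\end{equation}
We may assume that $w(1)=1$. For the prior associated with $w$, the ratio $\cD w/w$ evaluated at $\Pi_n$ is the martingale $D_n$. So it is enough to bound $D_n$ for $n>|\theta|$. The lower bound is immediate from \eqref{eq:Dn} with $\kappa=0$.

For the upper bound, condition on $\Pi_n$, and let $k=K_n$. Let $\tau$ be the first time after $n$ at which a new block appears, which is finite almost surely. That block has size one at time $\tau$, so $D_\tau\le1$. By optional stopping and \eqref{eq:Dn}, for every $m>n$,
\begin{equation*}
\begin{split}
D_n&=\E[D_\tau;\,\tau\le m]+\E[D_m;\,\tau>m]\\
&\le1+\frac{(m+\theta)\PP\{\tau=m+1\}-\theta\,\PP\{\tau>m\}}k.
\end{split}
\end{equation*}
The probabilities $\PP\{\tau=m+1\}$ are summable, so $\liminf_m m\PP\{\tau=m+1\}=0$. Thus $D_n\le1$, and \eqref{eq:bounds} is proved.

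For $w\in\mathcal C$, the functions $(|\theta|+\cD)w$ and $(1-\cD)w$ are therefore nonnegative elements of $\mathcal L$. They define two finite measures on partitions of $\mathbb N$, whose sum is $1+|\theta|$ times the measure defined by $w$. So both belong to $\mathcal C$. By a classical theorem of Bernstein and Hausdorff, a polynomial $g$ that is strictly positive on $[-|\theta|,1]$ is a nonnegative combination of products $(|\theta|+\alpha)^j(1-\alpha)^l$. We conclude that
\begin{equation}
\label{eq:positive}
g(\cD)w\ge0\quad\text{for every such $g$ and every }w\in\mathcal C.
\end{equation}

\medskip
\noindent{\em The mixing measure.}
From now on, $w$ is the partition function of our prior. By \eqref{eq:positive}, the map $g\mapsto[g(\cD)w](1)$ is a positive linear functional on polynomials on $[-|\theta|,1]$. So it equals $\int g\,d\nu$ for a probability measure $\nu$ on this interval.

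We note that $\theta>-1$. Indeed, $(1-\cD)w$ is nonnegative, and it is positive at $\bn=(1,\ldots,1)$ when $n>|\theta|$. By \eqref{eq:addition}, it is positive at $\bn=(1)$, where it equals $(1+\theta)w(2)$. Thus \eqref{eq:pitman} defines a polynomial in $\alpha$.

By the definition of $\cD$ and \eqref{eq:addition}, every $v\in\mathcal L$ satisfies
$$
v(\bn+e_r)=\frac{[(n_r-\cD)v](\bn)}{n+\theta},\qquad v(\bn,1)=\frac{[(\theta+k\cD)v](\bn)}{n+\theta}.
$$
Induction on $n$ gives $v(\bn)=[W_\bn(\cD)v](1)$ for all $v\in\mathcal L$. Taking $v=g(\cD)w$, we obtain
$$
[g(\cD)w](\bn)=\int g(\alpha)W_\bn(\alpha)\,d\nu(\alpha)
$$
for every polynomial $g$. The choice $g=1$ gives $w(\bn)=\int W_\bn\,d\nu$. By \eqref{eq:positive} and polynomial approximation, $W_\bn\ge0$ holds $\nu$-almost everywhere for all $\bn$.

The polynomials $W_\bn$ satisfy \eqref{eq:addition} identically. So for $\nu$-almost every $\alpha$, the map $\bn\mapsto W_\bn(\alpha)$ is a partition function, and it is regular because the mixture $w$ is. Having infinitely many blocks forces $\theta+r\alpha>0$ for all $r\ge1$, that is, $\alpha\ge0$ and $\theta>-\alpha$. Having no singleton block excludes $\alpha=1$. By Kingman's theorem, the prior is $\int\PD(\alpha,\theta)\,d\nu(\alpha)$.

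\end{document}
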